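# Semicontinuity of solution mappings for parametric generalized vector equilibrium problems under a sharp acyclicity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric generalized vector equilibrium problems with continuous data, a compact convex reference feasible set, a strict concavity property in the first variable, and solvable linear scalarizations. We show that the cone-convexlikeness assumed by Lu, Han and Huang can be replaced by a topological condition. Let $d$ be the smaller of the dimensions of the feasible set and the image space. If each value of the reference bifunction is cone-convex and its nonempty zero sublevel sets in the second variable are acyclic up to degree $d-2$, then the efficient and weakly efficient solution mappings are lower semicontinuous and Hausdorff continuous. For $2\le d<\infty$, this degree is optimal for every feasible set and every ordering cone considered. The topological condition is unnecessary if the bifunction vanishes on the diagonal.

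**Keywords:** Parametric generalized vector equilibrium problem, efficient solution, lower semicontinuity, Hausdorff continuity, acyclic set.

**2020 MSC:** 49J40, 90C29, 90C31.

## 1. Introduction

Vector equilibrium problems include vector optimization problems and vector variational inequalities. Their weak solution mappings are upper semicontinuous under mild assumptions. Lower semicontinuity, which says that no solution is lost under small perturbations, is harder to obtain.

The usual method represents the weak solution set as the union of the solution sets of linearly scalarized problems. It was developed under monotonicity assumptions in [5, 6, 9], and it was applied to approximate solutions in [1]. Han and Gong [11] used strict concavity for strong solutions. Nonlinear scalarization was applied to weak solutions by Sach and Tuan [14] and Xu [16]. Other results assume that every weak solution satisfies the defining inequalities strictly; see [2] and [12, Theorem 4.3].

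The work closest to ours is that of Lu, Han and Huang [13, Theorems 3.6 and 4.4]. They treat exact efficient and weakly efficient solutions under strict $C$-concavity in the unknown and $C$-convexlikeness in the remaining variables. Convexlikeness makes every weak solution *supported*, that is, a solution of a linearly scalarized problem. Their argument therefore does not reach problems with unsupported solutions.

We prove a theorem that covers such problems. We keep the compactness and continuity assumptions of [13], and the solvability of the scalarized problems, which is used there implicitly (Remark 3.6). We weaken the concavity assumption to a sign condition. For a bifunction $G_0$ with $C$-convex values on the feasible set $K_0$, we replace convexlikeness by $(d-2)$-acyclicity of the nonempty sets
$$T(x)=\{y\in K_0: G_0(x,y)\cap(-C)\ne\emptyset\},\qquad d=\min\{\dim K_0,\dim Y\},$$
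or of suitable subsets of them. Thus $C$-quasiconvexity in $y$ suffices, and connectedness of $T(x)$ suffices for two criteria. No condition on $T$ is needed if $0\in G_0(x,x)$ for all $x$. The convexlike case is recovered by a substitution. The main step shows that every weak solution is either supported or a limit of strict solutions.

Section 2 contains notation and topological tools. Section 3 proves density of the efficient solutions and lower semicontinuity. Section 4 proves Hausdorff continuity and, for a fixed feasible set under strong concavity, a square-root estimate. Section 5 shows that the degree $d-2$ cannot be lowered.

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be normed spaces. Let $C\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. Put
$$B^*=\{f\in Y^*: f\ge0\text{ on }C,\ f(e)=1\},\qquad B^\#=\{f\in B^*: f>0\text{ on }C\setminus\{0\}\}.$$
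We give $B^*$ the weak* topology. It is convex, compact and norm bounded. As in [13], we work with $B^\#\neq\emptyset$, which is automatic for separable $Y$. Taking convex combinations shows that $B^\#$ is dense in $B^*$.

The Gerstewitz function [8] $\xi(z)=\max_{f\in B^*}f(z)$ is continuous and sublinear, and
$$\xi(z+te)=\xi(z)+t,\qquad \xi(z)\le0\iff z\in-C,\qquad \xi(z)<0\iff z\in-\operatorname{int}C.$$

Let $\Pi$ be a metric space, $K:\Pi\rightrightarrows X$ and $G:X\times X\times\Pi\rightrightarrows Y$. Write $D(x,p)=\bigcup_{y\in K(p)}G(x,y,p)$. The sets of weakly efficient solutions, efficient solutions and $f$-solutions are
$$\begin{aligned}
W(p)&=\{x\in K(p):D(x,p)\cap(-\operatorname{int}C)=\emptyset\},\\
E(p)&=\{x\in K(p):D(x,p)\cap(-C\setminus\{0\})=\emptyset\},\\
S_f(p)&=\{x\in K(p):f(D(x,p))\subseteq\mathbb R_+\}.
\end{aligned}$$
Problem (PGVEP) of [13] is the case
$$p=(\alpha,\lambda),\qquad K(p)=K(\lambda),\qquad G(x,y,p)=\bigcup_{u\in S(x)}F(x,u,y,\alpha),\tag{2.1}$$
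where $S$ is a set-valued mapping from $X$ into a normed space $\Delta$ ordered by a convex pointed cone $P$. Our examples are of this form with $\Delta=\{0\}$.

We use the abbreviations l.s.c. and u.s.c. as usual, and "continuous" means both. A mapping $\Phi$ is H-u.s.c. at $p_0$ if, for every $\varepsilon>0$, $\Phi(p)$ lies in the $\varepsilon$-neighborhood of $\Phi(p_0)$ for $p$ near $p_0$. The Hausdorff distance is denoted by $d_H$.

Fix $p_0\in\Pi$. Put $K_0=K(p_0)$, $G_0=G(\cdot,\cdot,p_0)$ and $d=\min\{\dim K_0,\dim Y\}\le\infty$. Define
$$h_f(x,y)=\inf f(G_0(x,y)),\qquad \gamma(x,y)=\inf\xi(G_0(x,y)),$$
$$g(f,x,p)=\inf f(D(x,p)),\qquad \varphi(x,p)=\inf\xi(D(x,p)).$$
Then $h_f\le\gamma$ and $g\le\varphi$. Within $K(p)$ we have
$$W(p)=\{\varphi(\cdot,p)\ge0\},\qquad S_f(p)=\{g(f,\cdot,p)\ge0\},\qquad \{\varphi(\cdot,p)>0\}\subseteq E(p)\subseteq W(p).$$
Also $S_f(p)\subseteq E(p)$ for $f\in B^\#$. We consider the following assumptions.

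**(A1)** $K_0$ is nonempty, compact and convex, and $K$ is continuous at $p_0$. At each point of $K_0\times K_0\times\{p_0\}$, $G$ is continuous and has a nonempty compact value.

**(A2)** For $f\in B^*$, $y\in K_0$, distinct $x,x'\in K_0$ and $0<t<1$,
$$h_f(x,y)\ge0,\quad h_f(x',y)\ge0\quad\Longrightarrow\quad h_f((1-t)x+tx',y)>0.$$

**(A3)** For each $f\in B^*$, $S_f(p)\neq\emptyset$ for all $p$ in a neighborhood of $p_0$, which may depend on $f$.

**Lemma 2.1.** *Assume (A1). At each point of $K_0\times\{p_0\}$, $D$ is continuous and has a nonempty compact value. The functions $(f,x,y)\mapsto h_f(x,y)$ and $\gamma$ are continuous on $B^*\times K_0\times K_0$ and $K_0\times K_0$. The functions $g$ and $\varphi$ are continuous at every point with $x\in K_0$ and $p=p_0$.*

*Proof.* The mapping $D$ is the composition of $G$ with $(x,p)\mapsto\{x\}\times K(p)\times\{p\}$. Both are continuous and compact-valued at the relevant points, so $D$ is too. Since $B^*$ is norm bounded, $(f,z)\mapsto f(z)$ is continuous on $B^*\times Y$. The other assertions follow from Berge's maximum theorem [4], applied at the points in question. □

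Under (A1), the mapping $T(x)=\{y\in K_0:\gamma(x,y)\le0\}$ has a closed graph in $K_0\times K_0$. We put
$$Q(f)=S_f(p_0),\qquad \mathcal Q=\bigcup_{f\in B^*}Q(f),\qquad \Sigma=\{x\in K_0:\varphi(x,p_0)>0\}=\{x\in K_0:T(x)=\emptyset\}.$$
Points of $\mathcal Q$ are *supported solutions*, and points of $\Sigma$ are *strict solutions*. The graph of $Q$ is closed, so $\mathcal Q$ is compact.

**Definition 2.2.** A compact Hausdorff space is *$k$-acyclic* if it is nonempty and its reduced rational Čech cohomology groups $\tilde H^j$ vanish for all integers $0\le j\le k$.

For $k<0$ this means nonempty, and for $k=0$ it means nonempty and connected. Contractible compact spaces are $\infty$-acyclic. Our last assumption is the following.

**(A4)** (a) $G_0(x,y)+C$ is convex for each pair $x,y\in K_0$.

(b) There is $T_0:K_0\rightrightarrows K_0$ with closed graph such that $T_0(x)\subseteq T(x)$ for all $x$, and $T_0(x)$ is $(d-2)$-acyclic whenever $T(x)\ne\emptyset$.

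Part (a) is automatic for single-valued $G_0$. Under (A1) and (a), separating $G_0(x,y)-\gamma(x,y)e+C$ from $-\operatorname{int}C$ gives
$$\gamma(x,y)=\max_{f\in B^*}h_f(x,y).\tag{2.2}$$

**Lemma 2.3** (Vietoris–Begle; [15, Theorem 6.9.15])**.** *Let $\pi:\Gamma\to Z$ be a continuous map of compact Hausdorff spaces with $k$-acyclic fibers, where $k\ge-1$. Then $\pi^*:\tilde H^j(Z)\to\tilde H^j(\Gamma)$ is bijective for $j\le k$ and injective for $j=k+1$.*

We call a finite composition of such maps a *$k$-tower*. The conclusion of Lemma 2.3 holds for $k$-towers and for their restrictions over closed subsets. The next lemma is a form of the classical coincidence argument of Eilenberg and Montgomery [7]; see [10] for compositions.

**Lemma 2.4.** *Let $B$ be a nonempty compact convex set of finite dimension $l$. If $\pi:\Gamma\to B$ is an $(l-1)$-tower and $\rho:\Gamma\to B$ is continuous, then $\pi$ and $\rho$ agree at some point.*

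*Proof.* The case $l=0$ is trivial. Otherwise identify $B$ with the Euclidean unit ball, with boundary $\mathbb S$. If there is no coincidence, then $\zeta=(\pi-\rho)/|\pi-\rho|$ maps $\Gamma$ into $\mathbb S$. On $\Gamma'=\pi^{-1}(\mathbb S)$ we have $\langle\zeta,\pi\rangle>0$, so $\zeta|_{\Gamma'}$ and $\pi|_{\Gamma'}$ are homotopic. The latter induces an injection on $\tilde H^{l-1}(\mathbb S)\neq0$. The homomorphism induced by the former factors through $\tilde H^{l-1}(\Gamma)\cong\tilde H^{l-1}(B)=0$. This is a contradiction. □

## 3. Lower semicontinuity

We begin with a coincidence result, which takes the place of the separation argument in [13, Lemma 3.2].

**Lemma 3.1.** *Let $K_0$ be compact and convex. Let $Q:B^*\rightrightarrows K_0$ and $N:K_0\rightrightarrows B^*$ have closed graphs and nonempty convex values. Let $x\in K_0$ and $r>0$ satisfy $\|q-x\|>r$ for all $q\in Q(B^*)$. Put*
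$$U=\{z\in K_0:\|z-x\|\le r\},\qquad z(q)=x+\frac{r(q-x)}{\max\{r,\|q-x\|\}}\quad(q\in K_0).$$
*If $R:U\rightrightarrows K_0$ has a closed graph and $(d-2)$-acyclic values, then there are $f,q,y$ with*
$$q\in Q(f),\qquad y\in R(z(q)),\qquad f\in N(y).$$

*Proof.* The map $z:K_0\to U$ is continuous, and $d\ge1$. Each set $\Gamma$ below is compact. Deleting its last three coordinates one at a time gives maps whose fibers are values of $Q$, $N$ or $R$. Hence the projection $\pi$ of $\Gamma$ onto its first coordinate is a $(d-2)$-tower.

*Case 1: $d=\dim Y<\infty$.* Let
$$\Gamma=\{(f,q,y,f'): f\in B^*,\ q\in Q(f),\ y\in R(z(q)),\ f'\in N(y)\}.$$
Since $\dim B^*\le d-1$, Lemma 2.4 gives a point of $\Gamma$ with $f=f'$.

*Case 2: $d=\dim K_0<\infty$.* Let $\mathbb S$ be the unit sphere of $L=\operatorname{span}(K_0-x)$. Let $\theta:x+L\to U$ be the nearest point retraction for some Euclidean structure on $L$. Put
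$$\Gamma=\{(v,y,f,q):v\in\mathbb S,\ y\in R(\theta(x+rv)),\ f\in N(y),\ q\in Q(f)\}.$$
By Lemma 2.3, $\pi^*$ is injective on $\tilde H^{d-1}(\mathbb S)\ne0$.

Define $\zeta:\Gamma\to\mathbb S$ by $\zeta(v,y,f,q)=(q-x)/\|q-x\|$. The map $-\zeta$ factors through the graph of $Q$. That graph is $\infty$-acyclic, by Lemma 2.3 applied to its projection onto $B^*$. Thus $(-\zeta)^*=0$ in reduced cohomology.

If $\pi\neq\zeta$ everywhere, then $(1-t)\pi-t\zeta$ never vanishes for $0\le t\le1$. Normalizing it gives a homotopy from $\pi$ to $-\zeta$, which is impossible. So $v=(q-x)/\|q-x\|$ at some point of $\Gamma$. There $x+rv=z(q)\in U$, and hence $y\in R(z(q))$.

*Case 3: $d=\infty$.* Let
$$\Gamma=\{(b,y,f,q):b\in K_0,\ y\in R(z(b)),\ f\in N(y),\ q\in Q(f)\}.$$
Given $\varepsilon>0$, take a Schauder projection, that is, a continuous map $s$ of $K_0$ into a polytope $B\subseteq K_0$ with $\|s(q)-q\|<\varepsilon$ for all $q$. Lemma 2.4, applied to $\pi^{-1}(B)$, gives a point with $b=s(q)$. Therefore $\|b-q\|$ has infimum zero on the compact set $\Gamma$, and so it vanishes somewhere. □

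**Lemma 3.2.** *Assume (A1), (A2), (A4), and that $Q(f)\neq\emptyset$ for all $f\in B^*$. Then*
$$W(p_0)=\mathcal Q\cup\operatorname{cl}\Sigma.\tag{3.1}$$

*Proof.* The closed set $W(p_0)$ contains $\mathcal Q$ and $\Sigma$. Conversely, let $x\in W(p_0)\setminus\mathcal Q$ and $0<r<\operatorname{dist}(x,\mathcal Q)$. It suffices to show that the set $U$ of Lemma 3.1 meets $\Sigma$.

Suppose it does not. Then $R=T_0|_U$ has $(d-2)$-acyclic values. The values of $Q$ are convex by (A2). The mapping
$$N(y)=\{f\in B^*:h_f(x,y)\ge0\}$$
has a closed graph and convex values. These values are nonempty by (2.2), because $\gamma(x,y)\ge0$.

Take $f,q,y$ from Lemma 3.1. Then $h_f(x,y)\ge0$ and $h_f(q,y)\ge0$, and $z(q)$ lies strictly between $x$ and $q$. By (A2) and $y\in T(z(q))$,
$$0<h_f(z(q),y)\le\gamma(z(q),y)\le0,$$
a contradiction. □

The next lemma uses the distinction between singleton and non-singleton scalar solution sets that also appears in [13].

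**Lemma 3.3.** *Assume (A1)–(A3). If an open set $V\subseteq X$ meets $\mathcal Q\cup\operatorname{cl}\Sigma$, then $V\cap E(p)\neq\emptyset$ for all $p$ in a neighborhood of $p_0$.*

*Proof. Case 1: $V$ contains a point $z\in\Sigma$.* By Lemma 2.1, $\varphi>0$ on the product of a neighborhood $V'\subseteq V$ of $z$ and a neighborhood of $p_0$. Since $K$ is l.s.c. at $p_0$, we have $\emptyset\ne V'\cap K(p)\subseteq E(p)$ for $p$ near $p_0$.

*Case 2: $V\cap\Sigma=\emptyset$.* Then there are $f\in B^*$ and $x\in V\cap Q(f)$. If $Q(f)$ contained another point, (A2) would put the open segment joining it to $x$ in $\Sigma$. That segment meets $V$, so $Q(f)=\{x\}$.

Consequently $g(f,\cdot,p_0)<0$ on the compact set $K_0\setminus V$. By Lemma 2.1, there is an open set $O\supseteq K_0\setminus V$ such that $g(f',\cdot,p)<0$ on $O$ for all $(f',p)$ near $(f,p_0)$. Since $K$ is u.s.c. at $p_0$, we have $K(p)\subseteq V\cup O$ for $p$ near $p_0$. Hence $S_{f'}(p)\subseteq V$ for all $(f',p)$ near $(f,p_0)$. Fix $f'\in B^\#$ sufficiently near $f$. By (A3),
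$$\emptyset\ne S_{f'}(p)\subseteq V\cap E(p)$$
for all $p$ near $p_0$. □

**Theorem 3.4.** *Assume (A1)–(A4). Then $W(p_0)=\operatorname{cl}E(p_0)\neq\emptyset$, and both $W$ and $E$ are l.s.c. at $p_0$.*

*Proof.* The set $W(p_0)$ is closed, and it is nonempty by (A3). By Lemmas 3.2 and 3.3, every open set meeting $W(p_0)$ meets $E(p)$ for all $p$ near $p_0$, including $p_0$. Since $E(p)\subseteq W(p)$, all assertions follow. □

**Corollary 3.5.** *Consider (PGVEP) at $p_0=(\alpha_0,\lambda_0)$. Assume (A3) and conditions (i)–(v) of [13, Theorem 3.6], namely:*

- *$K_0$ is nonempty, compact and convex, and $K$ is continuous at $\lambda_0$;*
- *$S$ and $F$ are continuous, with nonempty compact values, at the points of $K_0$ and $K_0\times\Delta\times K_0\times\{\alpha_0\}$, respectively;*
- *$S$ is $P$-concave on $K_0$, and for $x,y\in K_0$ the mapping $F(x,\cdot,y,\alpha_0)$ is $P$-$C$-increasing and $F(\cdot,\cdot,y,\alpha_0)$ is strictly $C$-concave on $K_0\times\Delta$.*

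*Then the conclusions of Theorem 3.4 hold if*

(a) *$F(x,\cdot,\cdot,\alpha_0)$ is $C$-convexlike on $S(x)\times K_0$ for each $x\in K_0$.*

*They also hold if each set $G_0(x,y)+C$, $x,y\in K_0$, is convex and one of the following is satisfied:*

(b) *every nonempty $T(x)$ is $(d-2)$-acyclic, for example convex;*

(c) *$d\le2$ and every nonempty $T(x)$ is connected;*

(d) *$d\le1$;*

(e) *$G_0(x,x)\cap(-C)\ne\emptyset$ for all $x\in K_0$.*

*Proof.* Composing the continuous compact-valued mappings in (2.1) gives (A1). Let $x_t=(1-t)x+tx'$ with $x\neq x'$ in $K_0$ and $0<t<1$. By $P$-concavity, each $u\in S(x_t)$ lies in $(1-t)u_1+tu_2+P$ for some $u_1\in S(x)$ and $u_2\in S(x')$. Monotonicity and strict concavity give
$$F(x_t,u,y,\alpha_0)\subseteq F(x_t,(1-t)u_1+tu_2,y,\alpha_0)+C\subseteq(1-t)G_0(x,y)+tG_0(x',y)+\operatorname{int}C.$$
Since $G_0(x_t,y)$ is compact, (A2) follows.

In cases (b)–(d), take $T_0=T$. In case (e), take $T_0(x)=\{x\}$.

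In case (a), replace $G$ by $\hat G(x,y,p)=D(x,p)$. This changes no solution set. Assumption (A1) persists by Lemma 2.1, and (A2) persists on taking minima over $y\in K_0$. Convexlikeness makes $D(x,p_0)+C$ convex. As $\hat G$ does not depend on $y$, its sets $T(x)$ are empty or equal to $K_0$. Thus (A4) holds for $\hat G$. □

**Remark 3.6.** Case (a) is [13, Theorem 3.6] with (A3) made explicit. The proofs in [13] choose points from solution sets whose nonemptiness is not among the stated hypotheses, and some such hypothesis is necessary. For $K(p)=[-1,1]$, $C=\mathbb R_+$ and $G(x,y,p)=-x^2-p^2$, we have $W(0)=\{0\}$ and $W(p)=\emptyset$ for $p\ne0$.

Assumption (A3) asks no more than that argument needs. Indeed, suppose $W(p_0)\ne\emptyset$ and the conclusions of Lemmas 3.1, 3.2 and 3.5 of [13] hold. The first two make the closed set $\{f\in B^*:Q(f)\neq\emptyset\}$ open and nonempty, hence equal to $B^*$. The third then gives (A3).

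By Lemma 2.1, (A3) follows from (A1) whenever $\max_{x\in K_0}g(f,x,p_0)>0$ for all $f\in B^*$.

In the next two examples $C=\mathbb R_+^2$, $e=(1,1)$, $\Pi=\mathbb R$ and $p_0=0$.

**Example 3.7.** Let $K(p)=[0,1]\times[-1,1]$. Let $G$ be any continuous single-valued map with
$$G_0(x,y)=\big(x_2-|x|^2+1-y_1^2,\ -x_2-|x|^2+2y_1-y_1^2\big).$$
Both components are strictly concave in $x$ and monotone in $y_1$. Hence (A2) holds and $T(x)$ is convex. Moreover,
$$g(f,x,0)=(f_1-f_2)x_2-|x|^2+\min\{f_1,f_2\}$$
is positive at $x=(0,(f_1-f_2)/2)$. So Theorem 3.4 applies.

At $x=(s,0)$ we have $\varphi(x,0)=\frac34-s^2$ and $\max_fg(f,x,0)=\frac12-s^2$. Thus $(\sqrt3/2,0)$ is a weak solution that is neither supported nor strict. Also $\gamma(x,y)=|x_2|-|x|^2+\frac34$ for $y_1=\frac12$, so the nonlinear scalarization is not quasiconcave in $x$.

**Example 3.8.** Let $K(p)$ be the Euclidean unit ball of $\mathbb R^n$. Let $a_1,a_2:\mathbb R\to\mathbb R^n$ be continuous, with $a_2(0)=-a_1(0)=(1,0,\dots,0)$. Let $G$ have the components
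$$2\langle x-a_i(p),y-x\rangle+(1-y_1^2)|y-x|^2,\qquad i=1,2.$$
They are strictly concave in $x$ and vanish for $y=x$. The projection of $f_1a_1(p)+f_2a_2(p)$ onto the ball belongs to $S_f(p)$. Hence case (e) applies. Convexlikeness fails, since $D(0,0)+C$ contains $(0,0)$ and $(2,-2)$ but not $(1,-1)$.

## 4. Upper semicontinuity

We now use density to pass from the upper semicontinuity of $W$, which is known [13, Theorem 4.1], to the efficient solution mapping.

**Theorem 4.1.** *Assume (A1)–(A4), or the hypotheses of any case of Corollary 3.5. Then $W$ is continuous at $p_0$, $E$ is H-u.s.c. at $p_0$, and*
$$d_H(W(p),W(p_0))\to0,\qquad d_H(E(p),E(p_0))\to0\qquad(p\to p_0).$$

*Proof.* By the proof of Corollary 3.5, we may assume (A1)–(A4). Let $V\supseteq W(p_0)$ be open. Then $\varphi(\cdot,p_0)<0$ on the compact set $K_0\setminus V$. By Lemma 2.1, there is an open set $O\supseteq K_0\setminus V$ on which $\varphi(\cdot,p)<0$ for all $p$ near $p_0$. Since $K(p)\subseteq V\cup O$ for $p$ near $p_0$, we get $W(p)\subseteq V$. So $W$ is u.s.c. at $p_0$, and it is continuous there by Theorem 3.4.

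Because $W(p_0)=\operatorname{cl}E(p_0)$, we may take for $V$ the open $\varepsilon$-neighborhood of $E(p_0)$. Then $E(p)\subseteq W(p)\subseteq V$ for $p$ near $p_0$, so $E$ is H-u.s.c.

Finally, cover $W(p_0)$ by finitely many open $\varepsilon$-balls centered in it. By Lemmas 3.2 and 3.3, all of them meet $E(p)$ for $p$ near $p_0$. Both Hausdorff distances are then at most $2\varepsilon$. □

This extends the conclusion of [13, Theorem 4.4] to the present setting. That theorem assumes convexlikeness at every parameter, whereas (A2) and (A4) concern only $p_0$.

Strong convexity and concavity have been used to obtain Hölder estimates for scalar problems; see [3]. Lemma 3.1 gives such an estimate for vector problems that may have unsupported solutions.

**Theorem 4.2.** *Assume (A1) and (A4)(a). Let $p\in\Pi$ and $\delta,\mu>0$ satisfy the following.*

(i) *$K(p)=K_0$, and $S_f(p)$ and $S_f(p_0)$ are nonempty for all $f\in B^*$.*

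(ii) *For $x\in K_0$, $D(x,p)\subseteq D(x,p_0)-\delta e+C$ and $D(x,p_0)\subseteq D(x,p)-\delta e+C$.*

(iii) *For $f\in B^*$, $x,x',y\in K_0$ and $t\in[0,1]$,*
$$h_f((1-t)x+tx',y)\ge(1-t)h_f(x,y)+th_f(x',y)+\mu t(1-t)\|x-x'\|^2.$$

(iv) *(A4)(b) holds with $T$ replaced by $T^\delta(x)=\{y\in K_0:\gamma(x,y)\le\delta\}$.*

*Then $d_H(W(p),W(p_0))$ and $d_H(E(p),E(p_0))$ are at most $4\sqrt{2\delta/\mu}$.*

*Proof.* Fix $r>\sqrt{2\delta/\mu}$. By (ii), $g$ and $\varphi$ change by at most $\delta$ when $p_0$ is replaced by $p$. Hence all four solution sets lie in $A=\{x\in K_0:\varphi(x,p_0)\ge-\delta\}$, and
$$A'=\{x\in K_0:\varphi(x,p_0)>\delta\}\subseteq E(p)\cap E(p_0).$$
It suffices to prove that $\operatorname{dist}(x,E(p'))\le4r$ for $x\in A$ and $p'\in\{p,p_0\}$.

Suppose that $h_f(a,y)\ge-\delta$, $h_f(b,y)\ge-\delta$ and $\|a-b\|\ge2r$. By (iii), the point $z\in[a,b]$ at distance $r$ from $a$ satisfies
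$$h_f(z,y)\ge-\delta+\mu r(\|a-b\|-r)\ge-\delta+\mu r^2>\delta.\tag{4.1}$$

*Case 1: $\operatorname{dist}(x,\mathcal Q)\ge2r$.* Suppose that the set $U$ of Lemma 3.1 misses $A'$, so that $T^\delta$ has nonempty values on $U$. The values of $Q$ are convex by (iii). The sets $N(y)=\{f\in B^*:h_f(x,y)\ge-\delta\}$ are nonempty by (2.2). Apply Lemma 3.1, taking for $R$ the submapping of $T^\delta$ given by (iv). The resulting $f,q,y$ satisfy $h_f(z(q),y)\le\gamma(z(q),y)\le\delta$. This contradicts (4.1) with $a=x$ and $b=q$. Hence $\operatorname{dist}(x,A')\le r$.

*Case 2: $\|x-q\|<2r$ for some $q\in\mathcal Q$.* By density of $B^\#$, there is $f'\in B^\#$ with $g(f',q,p_0)\ge-\delta$. Take $q'\in S_{f'}(p')\subseteq E(p')$. Then $g(f',q',p_0)\ge-\delta$. If $\|q-q'\|<2r$, then $\|x-q'\|<4r$. Otherwise (4.1) applies to $f'$, $a=q$, $b=q'$ and every $y$, and it gives a point of $A'$ within $3r$ of $x$. □

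**Remark 4.3.** Condition (iv) holds for every $\delta>0$ if each $\gamma(x,\cdot)$ is quasiconvex, or if $G_0(x,x)\cap(-C)\ne\emptyset$ for all $x$. The exponent $1/2$ is optimal, as $G(x,y,p)=|p|-x^2$ on $[-1,1]$ shows.

## 5. Sharpness

Taking $k=d$ in the next theorem shows that $d-2$ cannot be replaced by $d-3$ when $2\le d<\infty$. When $d=\infty$, it shows that no finite degree of acyclicity suffices.

**Theorem 5.1.** *Let $K_0\subseteq X$ be any compact convex set, let $C$ be any cone as in Section 2, and let $k$ be an integer with $2\le k\le d$. There are continuous maps $F_0,F_1:X\times X\to Y$, strictly $C$-concave on $K_0$ in the first variable, with the following properties. For $i=0,1$, the family*
$$K(p)=K_0,\qquad G(x,y,p)=F_i(x,y)+pe\qquad(p\in\mathbb R)$$
*satisfies (A1)–(A3) and (A4)(a) at $p_0=0$, and every nonempty $T(x)$ is $(k-3)$-acyclic. However:*

(i) *for $F_1$, neither $W$ nor $E$ is l.s.c. at $0$;*

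(ii) *for $F_0$, $W(0)\neq\operatorname{cl}E(0)$ and $E$ is not H-u.s.c. at $0$.*

*Proof. Step 1: construction.* Choose $f_0\in B^\#$ and a subspace $L\subseteq\ker f_0$ of dimension $k-1$. Then $\xi(w)>0$ for $w\in L\setminus\{0\}$, so $\nu(w)=\xi(w)+\xi(-w)$ is a norm on $L$. Let $B_L$ be its closed unit ball, and give $L^*$ the dual norm. Then $\|f|_L\|\le1$ for $f\in B^*$, and
$$\kappa=\min_{w\in B_L}\big(\xi(w)+1-\nu(w)\big)\in(0,1].$$
Put $c(w)=\xi(w)e-w$. We have $\xi(-c(w))=0$ and $\xi(c(w))=\nu(w)$. Hence $c(w)\in C$ and $\xi(sc(w))=s_+\nu(w)$ for $s\in\mathbb R$, where $s_+=\max\{s,0\}$.

Let $x_0$ be the barycenter of a $k$-simplex in $K_0$. Projecting onto the affine hull of this simplex and rescaling gives a continuous affine map $(a,b):X\to\mathbb R\times L^*$ that vanishes at $x_0$ and maps $K_0$ onto a set containing $\{2\}\times\{b:\|b\|\le1\}$.

In the same way there is a continuous affine map $X\to\mathbb R\times L$ under which the image of $K_0$ contains $Z=[0,1]\times B_L$. Compose it with a Euclidean nearest point projection onto $Z$, and call the result $(\tau,w):X\to Z$. The fibers of that projection are translates of normal cones. So the restriction of $(\tau,w)$ to $K_0$ has nonempty compact convex fibers.

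Choose functionals $\ell_j$ in the unit ball of $X^*$ that separate the points of $K_0$, and put
$$\sigma(x)=a(x)^2+\sum_{j\ge1}2^{-j}\ell_j(x-x_0)^2.$$
This function is continuous, and it is strictly convex on $K_0$. It satisfies $\sigma(x_0)=0$ and $\sigma>a^2$ on $K_0\setminus\{x_0\}$. Choose $\eta>0$ with $\eta\sigma<\kappa$ on $K_0$, and let $M=2+\max_{K_0}(|a|+\|b\|)$. Writing $a=a(x)$, $b=b(x)$, $\tau=\tau(y)$ and $w=w(y)$, define
$$F_i(x,y)=(a-\tau)c(w)+\big[b(w)-\eta\sigma(x)+i\eta\tau^2+M(1-\nu(w))\big]e.$$
Apart from the term $-\eta\sigma(x)e$, this is affine in $x$. Hence it is strictly $C$-concave on $K_0$, and (A1), (A2) and (A4)(a) hold. Moreover, $\gamma(x,y)$ equals
$$\psi_x(\tau,w)=(a-\tau)_+\nu(w)+b(w)-\eta\sigma(x)+i\eta\tau^2+M(1-\nu(w)).$$

*Step 2: solvability.* Given $f\in B^*$, choose $x\in K_0$ with $a=2$ and $b=f|_L$. Since $2-\tau\ge1$ and $f(c(w))=\xi(w)-f(w)\ge0$,
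$$f(F_i(x,y))\ge\xi(w)+M(1-\nu(w))-\eta\sigma(x)\ge\kappa-\eta\sigma(x)>0$$
for all $y$. This proves (A3).

*Step 3: acyclicity.* Suppose $T(x)\ne\emptyset$. By Lemma 2.3, $T(x)$ has the same cohomology as $Z_x=\{(\tau,w)\in Z:\psi_x(\tau,w)\le0\}$.

We have $\psi_x(\tau,0)\ge M-1>0$. For $\nu(w)=1$, the function $s\mapsto\psi_x(\tau,sw)$ decreases on $[0,1]$, by the choice of $M$. Hence $Z_x$ deformation retracts radially onto its part with $\nu(w)=1$. On this part, move $\tau$ linearly to a minimizer of the convex function $(a-\tau)_++i\eta\tau^2$ on $[0,1]$. This does not increase $\psi_x$. So $Z_x$ is homotopy equivalent to a nonempty set
$$J=\{w\in L:\nu(w)=1,\ b(w)\le\beta\}$$
for some $\beta\in\mathbb R$.

If $J$ is the whole unit sphere of $L$, it is a $(k-2)$-sphere and so is $(k-3)$-acyclic. Otherwise choose an interior point $w_1$ of $B_L$ with $b(w_1)>\beta$. Radial projection from $w_1$ retracts the convex set $B_L\cap\{b\le\beta\}$ onto $J$, so $J$ is contractible.

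*Step 4: instability.* At $x_0$ we have $\psi_{x_0}=i\eta\tau^2+M(1-\nu(w))$, so $\varphi(x_0,0)=0$. Let $V=\{x\in X:a(x)<1\}$. For $x\in K_0\cap V$ with $x\ne x_0$, take $\tau=a_+$ and $w$ with $\nu(w)=1$ and $b(w)\le0$. Then
$$\psi_x(\tau,w)\le\eta(a^2-\sigma(x))<0.$$
Since $\varphi(x,p)=\varphi(x,0)+p$, it follows that
$$W(0)\cap V=\{x_0\},\qquad W(p)\cap V=\emptyset\ \ (p<0),\qquad x_0\in E(p)\ \ (p>0).$$

For $i=1$, the inequality $\psi_{x_0}\le0$ forces $\tau=0$ and $\nu(w)=1$, and then $F_1(x_0,y)=0$. Thus $x_0\in E(0)$, which proves (i).

For $i=0$, the choice $\tau=1$, $\nu(w)=1$ gives $F_0(x_0,y)=-c(w)\in-C\setminus\{0\}$. Thus $E(0)\cap V=\emptyset$, which proves (ii). □

**Remark 5.2.** Assumption (A4)(a) cannot be deleted when $d\ge2$. Replace $G(x,y,p)$ by $D(x,p)$ in Theorem 5.1. This preserves (A1)–(A3) and all solution sets, and it makes every nonempty $T(x)$ equal to $K_0$.

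Finally, the identity (3.1) is the exact condition for a given reference problem to be stable under all admissible perturbations.

**Proposition 5.3.** *Let $(K_0,G_0)$ be the reference data of a family satisfying (A1)–(A3). Then (3.1) holds if and only if $W$ is l.s.c. at the reference parameter for every family that has these reference data and satisfies (A1)–(A3).*

*Proof.* If (3.1) holds, Lemma 3.3 gives lower semicontinuity. For the converse, put $A=\mathcal Q\cup\operatorname{cl}\Sigma$ and consider
$$K(p)=K_0,\qquad G(x,y,p)=G_0(x,y)-|p|\operatorname{dist}(x,A)\,e\qquad(p\in\mathbb R).$$
Since $Q(f)\subseteq S_f(p)$, this family satisfies (A1)–(A3) at $0$. We have $\varphi(\cdot,0)\ge0$ on $A$ and $\varphi(\cdot,0)\le0$ on $K_0\setminus A$. Hence $W(p)=A$ for $p\neq0$. As $A$ is closed, lower semicontinuity at $0$ forces $W(0)=A$. □

## References

[1] L. Q. Anh, P. T. Duoc, T. N. Tam, *Continuity of approximate solution maps to vector equilibrium problems*, J. Ind. Manag. Optim., **13** (2017), 1685–1699.

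[2] L. Q. Anh, P. Q. Khanh, *Semicontinuity of the solution set of parametric multivalued vector quasiequilibrium problems*, J. Math. Anal. Appl., **294** (2004), 699–711.

[3] L. Q. Anh, P. Q. Khanh, T. N. Tam, *On Hölder continuity of solution maps of parametric primal and dual Ky Fan inequalities*, TOP, **23** (2015), 151–167.

[4] C. Berge, *Topological spaces*, Oliver and Boyd, London, (1963).

[5] C. R. Chen, S. J. Li, K. L. Teo, *Solution semicontinuity of parametric generalized vector equilibrium problems*, J. Global Optim., **45** (2009), 309–318.

[6] Y. H. Cheng, D. L. Zhu, *Global stability results for the weak vector variational inequality*, J. Global Optim., **32** (2005), 543–550.

[7] S. Eilenberg, D. Montgomery, *Fixed point theorems for multi-valued transformations*, Amer. J. Math., **68** (1946), 214–222.

[8] C. Gerth, P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, J. Optim. Theory Appl., **67** (1990), 297–320.

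[9] X. H. Gong, J. C. Yao, *Lower semicontinuity of the set of efficient solutions for generalized systems*, J. Optim. Theory Appl., **138** (2008), 197–205.

[10] L. Górniewicz, *Topological fixed point theory of multivalued mappings*, Kluwer, Dordrecht, (1999).

[11] Y. Han, X.-H. Gong, *Lower semicontinuity of solution mapping to parametric generalized strong vector equilibrium problems*, Appl. Math. Lett., **28** (2014), 38–41.

[12] Y. Han, N.-J. Huang, *Lower semicontinuity of solution mappings for parametric fixed point problems with applications*, arXiv:1608.03452, (2016).

[13] J. Lu, Y. Han, N.-J. Huang, *Semicontinuity of solution mappings for a class of parametric generalized vector equilibrium problems*, J. Nonlinear Sci. Appl., **9** (2016), 5449–5462.

[14] P. H. Sach, L. A. Tuan, *New scalarizing approach to the stability analysis in parametric generalized Ky Fan inequality problems*, J. Optim. Theory Appl., **157** (2013), 347–364.

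[15] E. H. Spanier, *Algebraic topology*, McGraw-Hill, New York, (1966).

[16] Y. D. Xu, *Semicontinuity of the solution mapping to a parametric generalized weak Ky Fan inequality*, Abstr. Appl. Anal., **2014** (2014), Article ID 451521.
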